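\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Which norms can learn halfspaces?\\
A sharp threshold for generalized linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel SVM minimizes a convex loss over a ball in a Hilbert space. Daniely,
Linial and Shalev-Shwartz proved that no such method learns $\gamma$-margin
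halfspaces from polynomially many examples with an approximation ratio better
than $\frac{1/\gamma}{\poly(\log(1/\gamma))}$. We ask which property of Hilbert
space is responsible, and whether another norm would do better.

We let the features lie in an arbitrary Banach space, and find a sharp
threshold in two exponents: the cotype $q$ of the space, and the exponent $r$
in the sample complexity $m/\epsilon^r$. If $\frac1q+\frac1r>\frac12$, the
approximation ratio is always
$\Omega\left(\frac{1/\gamma}{\log(m/\gamma)}\right)$, and this bound is tight.
If $\frac1q+\frac1r\le\frac12$, there is a space of cotype $q$ in which hinge
loss minimization has $m=O(1/\gamma^2)$ and approximation ratio $2$.

At the usual rate $r=2$ this classifies all Banach spaces. A space escapes the
lower bound if and only if it contains the spaces $\ell_\infty^n$ uniformly,
that is, if and only if it can simulate $\ell_1$ regularization.
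\end{abstract}

\section{Introduction}
A common way to find a classifier is to fix a set $W$ of real valued functions,
minimize a convex loss over $W$, and predict with the sign of the minimizer.
\citet{DLS} call this the \emph{generalized linear family}. They prove lower
bounds on its performance in learning large margin halfspaces for two kinds of
sets: balls in reproducing kernel Hilbert spaces, and subsets of low
dimensional spaces. Both proofs are Euclidean. The first uses spherical
harmonics, and the second is reduced to the first by John's lemma.

Some geometric assumption is needed. Let $W$ be the convex hull of the ramps
$x\mapsto\clip((\inner{w,x}+b)/\gamma)$, where $\clip$ truncates to $[-1,1]$.
This set is learnable from $O(1/(\gamma\epsilon)^2)$ examples, and minimizing
the hinge loss over it has approximation ratio $2$. So convexity and small
sample complexity do not by themselves force a bad ratio. The ramps form an
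$\ell_1$-like ball, and between it and the Euclidean ball lie the $\ell_p$
norms, matrix norms, mixed norms and many others. This suggests a question:
\begin{quote}
\emph{Which norms are subject to the lower bound?}
\end{quote}
We answer it in terms of two numbers.
\begin{itemize}
\item The \emph{cotype} $q\in[2,\infty]$ of the feature space. It says that a
randomly signed sum of $n$ unit vectors has length $\Omega(n^{1/q})$.
\item The \emph{rate} $r\in[2,\infty)$. It says that $O(m/\epsilon^r)$ examples
suffice for accuracy $\epsilon$.
\end{itemize}
Kernel methods have $q=r=2$, and the ramps have $q=\infty$, $r=2$. We show that
the lower bound holds for all learners with parameters $(q,r)$ exactly when
\[
\frac1q+\frac1r>\frac12~.
\]
For $m=\poly(1/\gamma)$, the best ratio in this region is
$\Theta\left(\frac{1/\gamma}{\log(1/\gamma)}\right)$. Outside it, the best ratio
is at most $2$.

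The second half of this statement comes from a general renorming theorem. Every
bounded class that is learnable at rate $2$ is contained in the dual ball of a
space whose cotype is as close to $2$ as we like, and this larger ball is still
learnable at a polynomial rate.

\subsection{Learning large margin halfspaces}
Let $B^d$ be the Euclidean unit ball of $\reals^d$ and let $\D$ be a
distribution on $B^d\times\{\pm1\}$. For $g:B^d\to\reals$ and
$l:\reals\to\reals$ we write
\[
\Err_{\D,l}(g)=\E_{(x,y)\sim\D}l(yg(x)),\qquad
\Err_{\D,0-1}(g)=\Pr_{(x,y)\sim\D}(yg(x)\le0)~.
\]
Let $\Lambda_{w,b}(x)=\inner{w,x}+b$. For $0<\gamma<1$, the benchmark is
\[
\Err_\gamma(\D)=\inf_{w\in B^d,\,b\in\reals}\;
\Pr_{(x,y)\sim\D}\left(y\Lambda_{w,b}(x)\le\gamma\right)~.
\]
We say that a learner has \emph{approximation ratio} $\alpha(\gamma)$ if, for
all $d$ and $\D$, its output has $0-1$ error at most
$\alpha(\gamma)\Err_\gamma(\D)+\gamma$. The additive term is fixed only to save
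a parameter. In our upper bounds it equals the accuracy of the optimization,
and can be made arbitrarily small.

\subsection{Norm based learners}
A \emph{surrogate loss} is a convex function $l$ that dominates the $0-1$ loss
and has a negative right derivative at $0$. The main example is the hinge loss
$(1-z)_+$. Let $X$ be a real Banach space and let $\psi:B^d\to X$ be bounded and
measurable. Define
\[
W_\psi=\{x\mapsto\inner{w,\psi(x)}\;:\;w\in X^*,\ \|w\|\le1\}~.
\]
The radius of the ball is absorbed into $\psi$. We consider the program
\begin{equation}\label{eq:program}
\min_{f,b}\ \Err_{\D,l}(f+b)\qquad\text{s.t.}\quad f\in W_\psi,\ b\in\reals~.
\end{equation}
Kernel SVM is the case where $X$ is a Hilbert space. Regularizing by an
$\ell_{p'}$ norm corresponds to $X=\ell_p$, where $\frac1p+\frac1{p'}=1$. In
particular, Lasso corresponds to $X=\ell_\infty$.

\subsection{Previous Results and Related Work}
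Polynomial time algorithms with ratio
$O\left(\frac{1/\gamma}{\sqrt{\log(1/\gamma)}}\right)$ were given by \citet{LS}
and by \citet{BS}. \citet{DKM} study the corresponding problem for proper
learners. \citet{BLSS} proved that convex loss minimization over affine
functions has ratio $\Omega(1/\gamma)$. The closest work to ours is
\citep{DLS}, where the bound $\frac{1/\gamma}{\poly(\log(1/\gamma))}$ is proved
for kernel based learners, and $\frac{1/\sqrt\gamma}{\poly(\log(1/\gamma))}$ for
finite dimensional ones. Later lower bounds on approximating a single neuron
\citep{YS,KMS} also concern Hilbert norms or the number of features.

Learning with Banach space norms is well established \citep{ZXZ}. The whole
unit ball of $X$ admits margin bounds exactly when $X$ has nontrivial type
\citep{Gurvits,MeS}. \citet{ALMW} show that some learnable classes embed in no
such space. Our main results assume nothing about type, because only the image
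of $\psi$ has to be learnable. Convex hulls of neurons, such as the ramps
above, are studied by \citet{Bach}. \citet{CMM} show that certain random
feature models are tractable under $\ell_{p'}$ regularization for $p'>1$, and
are hard for $p'=1$. We are not aware of earlier lower bounds on the
approximation ratio for infinite dimensional non-Hilbertian balls.

Several ideas in our proofs have precedents. The condition
$\frac1p-\frac1q<\frac12$ on the type and cotype of a space has the same form
as ours, and is used to bound vector valued spherical averages in work on
Lafforgue's strong property (T) \citep{LMS}. That nontrivial type makes the
noise semigroup analytic is a theorem of \citet{Pisier}, and our
Theorem~\ref{thm:type} is in its spirit. The kernel of Lemma~\ref{lem:smooth}
is the one used by \citet{FKS} for the Jackson--Stechkin inequality. Our
renorming combines the classical Riesz product with a weighted sum of norms, as
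in real interpolation and in \citep{DFJP}. Theorem~\ref{thm:Lp} follows the
approximation approach of \citet{BS}, with the random features of \citet{RR}.

\section{Results}
Throughout, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

\begin{definition}[Norm based learner]
Fix a surrogate loss $l$. Given $\gamma$ and $d$, a norm based learner chooses
$X$ and $\psi:B^d\to X$. It returns an \emph{approximate solution} of
program~\eqref{eq:program}, that is, a feasible $g=f+b$ whose value is within
$\gamma$ of the infimum.
\end{definition}

\begin{definition}[Cotype]
Let $2\le q\le\infty$ and $A\ge1$. The space $X$ has \emph{cotype $q$ with
constant $A$} if for all $n$ and all $v_1,\ldots,v_n\in X$,
\[
\E\Big\|\sum_{i=1}^n\sigma_iv_i\Big\|\ \ge\
\frac{n^{1/q}}{A}\cdot\frac1n\sum_{i=1}^n\|v_i\|~.
\]
\end{definition}

This is the equal-norm form of cotype. It follows from the usual Rademacher
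cotype $q$. Conversely, it bounds the $j$-th largest of the norms $\|v_i\|$ by
$Aj^{-1/q}\E\|\sum\sigma_iv_i\|$, so it implies the usual cotype for every
exponent larger than $q$. The distinction therefore matters below only when
$\frac1q+\frac1r=\frac12$. Every space has cotype $\infty$. For
$1\le p<\infty$, both $L_p$ and the Schatten class $S_p$ have cotype
$\max(p,2)$.

\begin{definition}[Rate]
Let $2\le r<\infty$ and $m\ge1$. The map $\psi$ has \emph{rate $r$ with
complexity $m$} if for all $n$ and all $x_1,\ldots,x_n$,
\[
\E\Big\|\frac1n\sum_{i=1}^n\sigma_i\psi(x_i)\Big\|\le\Big(\frac mn\Big)^{1/r}~.
\]
\end{definition}

The left hand side is the Rademacher complexity of $W_\psi$. So
$O(m/\epsilon^r)$ examples suffice to estimate the expectations of all
$f\in W_\psi$ up to $\epsilon$.

\subsection{Main Results}
In the lower bounds, $c_l$ is a positive constant that depends only on $l$. We
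call $(\gamma,d)$ \emph{admissible} if $\gamma\le\gamma_l$ and
$d\ge2\gamma^{-2}\ln(1/\gamma)$, where $0<\gamma_l\le\frac14$ also depends only
on $l$.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa:=\frac1q+\frac1r-\frac12>0$ and that $(\gamma,d)$ is
admissible. Let $X$ have cotype $q$ with constant $A$, and let $\psi:B^d\to X$
have rate $r$ with complexity $m$. Then there is a distribution $\D$ with
\[
\Err_\gamma(\D)\le c_l\cdot\frac{\gamma}{\kappa}\ln\frac{Am}{\kappa\gamma}
\]
for which every approximate solution $g$ of program~\eqref{eq:program} has
$\Err_{\D,0-1}(g)\ge1/c_l$.
\end{theorem}

For fixed $q,r$ the approximation ratio is thus
$\Omega\left(\frac{1/\gamma}{\log(Am/\gamma)}\right)$. The space may vary with
$\gamma$, and its cotype constant may even grow polynomially.
Theorem~\ref{thm:Lp} below, with $p=2$, shows that the dependence on $m$ is
optimal. The next theorem shows that the condition $\kappa>0$ is optimal too.

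\begin{theorem}\label{thm:upper}
Suppose that $\frac1q+\frac1r\le\frac12$. There is a Banach space $X$ of cotype
$q$ with the following property. For all $\gamma$ and $d$ there is a continuous
$\psi:B^d\to X$, of rate $r$ with complexity $O_r(1/\gamma^2)$, such that for
every $\D$ the optimum of program~\eqref{eq:program} with the hinge loss is at
most $2\Err_\gamma(\D)$.
\end{theorem}

In particular, spaces of cotype $2$, such as $L_1$ and the trace class, obey
the lower bound at every polynomial rate, while no cotype larger than $2$
guarantees this. Theorem~\ref{thm:upper} concerns sample complexity only, and
we make no claim about running time. It follows from a result that has nothing
to do with halfspaces. The Rademacher complexity $\Rad_n$ is recalled in
Section~\ref{sec:background}.

\begin{theorem}\label{thm:renorm}
Let $2<r<\infty$ and $\frac1q=\frac12-\frac1r$. Let $G=-G$ be a class of
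functions from a set $S$ to $[-1,1]$ that contains the constant $1$. Suppose
that $\Rad_n(G)\le\sqrt{m/n}$ for all $n$. Then there are a Banach space $X$ of
cotype $q$, with an absolute constant, and a map $\psi:S\to X$ of rate $r$ with
complexity $O_r(m)$, such that $G\subseteq W_\psi$. If $S$ is a metric space and
$G$ is uniformly Lipschitz, then $\psi$ is continuous.
\end{theorem}

At rate $2$ we can decide the question for each space separately. Say that $X$
\emph{contains} a normed space $Y$ if there is a linear $J:Y\to X$ with
$\|y\|\le\|Jy\|\le2\|y\|$.

\begin{corollary}\label{cor:dichotomy}
Fix an infinite dimensional Banach space $X$. Consider the learners with
features in $X$ that have rate $2$ with complexity $\poly(1/\gamma)$.
\begin{enumerate}
\item If $X$ contains $\ell_\infty^n$ for every $n$, one of them has
approximation ratio $2$.
\item Otherwise, all of them have ratio
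$\Omega\left(\frac{1/\gamma}{\log(1/\gamma)}\right)$, and one of them has ratio
$O\left(\frac{1/\gamma}{\log(1/\gamma)}\right)$.
\end{enumerate}
\end{corollary}

\subsection{Review of the proofs' main ideas}
Spherical harmonics diagonalize a symmetric kernel, but say little about a
general norm. We replace them with an iterated Rademacher average. Arrange
points in an array $(x_i)_{i\in[N]^k}$, and draw independent signs $\sigma^a_j$
for $a\in[k]$ and $j\in[N]$. Define
\[
R_{N,k}(\psi)=\sup_{(x_i)}\ \E\Big\|\frac1{N^k}\sum_{i\in[N]^k}
\sigma^1_{i_1}\cdots\sigma^k_{i_k}\,\psi(x_i)\Big\|~.
\]
The proof of Theorem~\ref{thm:lower} has four steps.
\begin{enumerate}
\item For $N=2$ the sign patterns are the rows of a Hadamard matrix of order
$n=2^k$. Passing from these rows to independent signs costs a factor $n^{1/2}$.
Cotype gains $n^{-1/q}$ and the rate gains $n^{-1/r}$. So $R_{2,k}$ decays
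exponentially in $k$ when $\kappa>0$.
\item Choose $f_e\in W_\psi$ for every direction $e$, and let $\varphi(t)$ be
the average of $f_e(x)$ over $t$-correlated pairs $(e,x)$. A coupling shows
that the $k$-th order differences of $\varphi$ are controlled by $R_{N,k}$.
\item It follows that $\varphi(2\gamma)-\varphi(-2\gamma)$ can be cancelled by
a signed measure of mass $O(\gamma k\sqrt N)$. This gives two distributions
that are almost separated by a margin, and under which $\psi$ has almost the
same mean.
\item We label these two distributions so that a positive constant is nearly
optimal, and every nearly optimal solution is positive on many negative
examples.
\end{enumerate}

\subsubsection*{The proof of Theorem~\ref{thm:renorm}}
To have cotype, the dual ball must be closed under a majority-like operation.
Given $g_1,\ldots,g_n$ and random signs, it needs a function that correlates
with all the $\sigma_ig_i$. A Riesz product is bounded and has correlation
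$n^{-1/2}$. Cotype $q$ asks only for correlation $n^{1/q-1}$, so we may add this
product to the ball after scaling it by $n^{-1/r}$. Its Rademacher complexity is
only $O(\sqrt n)$ times larger than that of the $g_i$. When the operation is
iterated, the small amplitude and the growing complexity balance exactly at
rate $r$.

\section{Additional Results}
\textbf{Spaces with margin bounds.} Let $N(X)$ be the least $N$ such that
$\E\|\frac1N\sum_{i\le N}\sigma_iv_i\|\le\frac12$ for all $v_1,\ldots,v_N$ in the
unit ball of $X$. It is finite exactly when $X$ has nontrivial type. For such
spaces we need no assumption on the rate, and we obtain the exact tradeoff
between $N(X)$ and the radius.

\begin{theorem}\label{thm:type}
Let $(\gamma,d)$ be admissible, let $N(X)<\infty$, and let $\psi:B^d\to X$
satisfy $\|\psi(x)\|\le C$ for all $x$, where $C\ge1/\gamma$. Then there is $\D$
with $\Err_\gamma(\D)\le c_l\,\gamma\sqrt{N(X)}\ln C$ for which every
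approximate solution has $0-1$ error at least $1/c_l$.
\end{theorem}

By Khintchine's inequality $N(L_p)\le4p$ for $p\ge2$. The next theorem is
therefore a matching upper bound.

\begin{theorem}\label{thm:Lp}
Let $2\le p<\infty$ and $C\ge(12/\gamma)^2$. For every $d$ there is a continuous
$\psi:B^d\to L_p$ with $\|\psi(x)\|\le C$ such that, for every $\D$, the optimum
of program~\eqref{eq:program} with the hinge loss is
$O\left(1+\frac{1}{\gamma\sqrt p\,\ln C}\right)\cdot\Err_\gamma(\D)$.
\end{theorem}

\noindent\textbf{Lasso.} By Corollary~\ref{cor:dichotomy}, $\ell_1$
regularization can beat the lower bound. It needs very many features to do so.

\begin{corollary}\label{cor:lasso}
Let $(\gamma,d)$ be admissible, let $h_1,\ldots,h_M:B^d\to[-1,1]$, and let
$C\ge1/\gamma$. For the class $\{\sum_jw_jh_j:\|w\|_1\le C\}$, the conclusion of
Theorem~\ref{thm:type} holds with
$\Err_\gamma(\D)\le c_l\,\gamma\sqrt{\ln C\cdot\ln(CM)}$.
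\end{corollary}

So a constant ratio with $C=\poly(1/\gamma)$ requires
$M=\exp\left(\Omega\left(\gamma^{-2}/\log(1/\gamma)\right)\right)$.

\section{Conclusion}
The lower bound for kernel methods does not depend on inner products. It
follows from one inequality between a geometric exponent and a statistical one,
and it can fail as soon as that inequality fails.

Our analysis has limitations. First, Theorem~\ref{thm:lower} does not formally
contain the theorem of \citet{DLS}. They allow optimization error $\sqrt\gamma$
and assume a sample bound at that accuracy only. We use accuracy $\gamma$ and
assume a rate. On the other hand, we need no continuity of $\psi$, and the
dimension of our hard distribution is explicit. Second, the constants depend on
the loss, which is fixed in advance. Third, for $r>2$ we determine which
\emph{cotypes} force the lower bound, but not which individual spaces obey it.
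For instance, by Theorem~\ref{thm:type} it holds in $L_p$ for arbitrarily large
$p$, as long as the radius is polynomial. A version of
Corollary~\ref{cor:dichotomy} for $r>2$ remains open.

\section{Proofs}
\subsection{Background and Notation}\label{sec:background}
For a class $G$ of real functions on a set $S$, let
\[
\Rad_n(G)=\sup_{x_1,\ldots,x_n\in S}\ \E\sup_{g\in G}\frac1n\sum_{i=1}^n\sigma_ig(x_i)~.
\]
Convex hulls and pointwise closures do not change $\Rad_n$. By the contraction
lemma \citep[Lemma 26.9]{SB}, $\Rad_n(\phi\circ G)\le c\Rad_n(G)$ for every
$c$-Lipschitz $\phi:\reals\to\reals$.

Let $\xi_i$ be independent standard Gaussians. For vectors $v_1,\ldots,v_n$ in a
normed space,
\begin{equation}\label{eq:gauss}
\sqrt{2/\pi}\;\E\Big\|\sum\sigma_iv_i\Big\|\ \le\ \E\Big\|\sum\xi_iv_i\Big\|
\ \le\ \sqrt{2\ln(2n)}\;\E\Big\|\sum\sigma_iv_i\Big\|~.
\end{equation}
Both inequalities follow from convexity after writing $\xi_i=\sigma_i|\xi_i|$,
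since $\E|\xi_i|=\sqrt{2/\pi}$ and $\E\max_i|\xi_i|\le\sqrt{2\ln(2n)}$. The next
two classical facts are used only for Corollary~\ref{cor:dichotomy}. Proofs can
be found in \citep{MiS}.

\begin{theorem}\label{thm:classical}
Let $X$ be an infinite dimensional Banach space.
\begin{enumerate}
\item (Dvoretzky) $X$ contains $\ell_2^n$ for every $n$.
\item \citep{MP} Either $X$ has cotype $q$ for some $q<\infty$, or $X$ contains
$\ell_\infty^n$ for every $n$.
\end{enumerate}
\end{theorem}

Call a class $W$ \emph{$L$-good} if for all $w\in B^d$ and $|b|\le2$ there is
$g\in W$ with $|g|\le L$, such that $\sign(\Lambda_{w,b}(x))\,g(x)\ge1$ whenever
$|\Lambda_{w,b}(x)|>\gamma$.

\begin{lemma}\label{lem:good}
If $W_\psi$ is $L$-good, the optimum of program~\eqref{eq:program} with the
hinge loss is at most $(1+L)\Err_\gamma(\D)$.
\end{lemma}
\begin{proof}
If $|b|>2$ then $(w,b)$ has the same margin error as $(0,2\sign(b))$, so we may
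assume $|b|\le2$. The hinge loss of $g$ is $0$ when $y\Lambda_{w,b}(x)>\gamma$,
and is always at most $1+L$.
\end{proof}

The class of ramps
$G_\gamma=\{\clip(\Lambda_{w,b}/\gamma):w\in B^d,\ |b|\le2\}$ is $1$-good. It is
symmetric, uniformly Lipschitz, and contains the constant $1$. By contraction,
$\Rad_n(G_\gamma)\le\frac{3}{\gamma\sqrt n}$.

\subsection{Iterated Rademacher averages}
\begin{lemma}\label{lem:cotype}
Under the assumptions of Theorem~\ref{thm:lower},
$R_{2,k}(\psi)\le3A\sqrt{km}\cdot2^{-\kappa k}$.
\end{lemma}
\begin{proof}
Fix an array, put $n=2^k$, and identify $[2]^k$ with the group
$\mathbb Z_2^k$. Up to a global sign, the function
$i\mapsto\sigma^1_{i_1}\cdots\sigma^k_{i_k}$ is a uniformly random character
$\chi$. So we must bound $\frac1n\sum_\chi\|v_\chi\|$, where
$v_\chi=\frac1n\sum_i\chi(i)\psi(x_i)$. The matrix $(\chi(i)/\sqrt n)$ is
orthogonal, hence $\sum_\chi\xi_\chi v_\chi$ has the same distribution as
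$n^{-1/2}\sum_i\xi_i\psi(x_i)$. Using the cotype, then \eqref{eq:gauss}, and
then the rate,
\begin{align*}
\frac1n\sum_\chi\|v_\chi\|
&\le An^{-1/q}\,\E\Big\|\sum_\chi\sigma_\chi v_\chi\Big\|
\le\sqrt{\pi/2}\;An^{-1/q-1/2}\,\E\Big\|\sum_i\xi_i\psi(x_i)\Big\|\\
&\le\sqrt{\pi\ln(2n)}\;An^{-1/q-1/2}\cdot n\Big(\frac mn\Big)^{1/r}
\le3A\sqrt{km}\cdot n^{-\kappa}~.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:type}
If $N=N(X)$ and $\|\psi(x)\|\le C$ for all $x$, then
$R_{N,k}(\psi)\le C(3/4)^{k/2}$.
\end{lemma}
\begin{proof}
Let $v_1,\ldots,v_N\in X$, not all zero. Put $\rho^2=\frac1N\sum\|v_i\|^2$ and
$Y=\|\frac1N\sum\sigma_iv_i\|$. Let $v_i'$ be the radial projection of $v_i$
onto the ball of radius $\rho$. Then
$\|v_i-v_i'\|=(\|v_i\|-\rho)_+\le\|v_i\|^2/(4\rho)$, so
$\E Y\le\frac\rho2+\frac\rho4$. Since $Y\le\rho$ always, we get
$\E Y^2\le\frac34\rho^2$. Apply this to the average over $i_1$, with the other
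signs fixed, then to the average over $i_2$, and so on. The second moment of
the norm in the definition of $R_{N,k}$ is therefore at most $(3/4)^kC^2$.
\end{proof}

\subsection{From iterated averages to a hard distribution}
In this section we prove the following.

\begin{lemma}[main]\label{lem:main}
Let $(\gamma,d)$ be admissible, let $k$ be even, and suppose that
$\sqrt k\,R_{N,k}(\psi)\le\gamma$. Then there is $\D$ with
$\Err_\gamma(\D)\le c_l\,\gamma k\sqrt N$ for which every approximate solution
has $0-1$ error at least $1/c_l$.
\end{lemma}

Let $Q=\{\pm1/\sqrt d\}^d\subset B^d$. For $e\in Q$ and $|t|\le1$, let $P_{e,t}$
be the distribution of the point obtained from $e$ by flipping each coordinate
independently with probability $\frac{1-t}2$. A pair $(e,x)$ is
\emph{$t$-correlated} if $e$ is uniform on $Q$ and $x\sim P_{e,t}$.

\begin{lemma}\label{lem:coupling}
Let $|t|\le\frac12$ and $|s|\le\frac1{4k\sqrt N}$. There are jointly distributed
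points $x_i\in Q$, for $i\in[N]^k$, and $e_\sigma\in Q$, for
$\sigma\in\{\pm1\}^{k\times N}$, such that every pair $(e_\sigma,x_i)$ is
$\left(t+s\sum_a\sigma^a_{i_a}\right)$-correlated.
\end{lemma}
\begin{proof}
The $d$ coordinates are generated independently. We describe one of them and
omit the factor $1/\sqrt d$. Draw independent uniform signs $z_0,\ldots,z_N$.
Let $\eta=\frac1N\E|z_1+\cdots+z_N|$, which is at least $\frac1{2\sqrt N}$ by
Khintchine's inequality. Independently of the $z_j$, apply one of the following
rules to all $i$ and $\sigma$.
\begin{itemize}
\item With probability $|t|$, set $x_i=z_1$ and $e_\sigma=\sign(t)z_1$.
\item For each $a\in[k]$, with probability $|s|/\eta$, set $x_i=z_{i_a}$ and
\[
e_\sigma=\sign(s)\cdot\sign\Big(\frac{z_0}2+\sum_{j=1}^N\sigma^a_jz_j\Big)~.
\]
\item Otherwise, set $x_i=z_1$ and $e_\sigma=z_0$.
\end{itemize}
This is possible since $|t|+k|s|/\eta\le1$. Under each rule $x_i$ and
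$e_\sigma$ are uniform signs. Under rule $a$ we have
$e_\sigma\sum_j\sigma^a_jz_j=\sign(s)|\sum_j\sigma^a_jz_j|$, so by symmetry
$\E e_\sigma z_j=\sign(s)\,\eta\,\sigma^a_j$. Altogether
$\E e_\sigma x_i=t+s\sum_a\sigma^a_{i_a}$, and the joint distribution of two
uniform signs is determined by their correlation.
\end{proof}

Given functionals $w_e\in X^*$ of norm at most $1$, one for each $e\in Q$,
define their \emph{profile} by
$\varphi(t)=\E\inner{w_e,\psi(x)}$, where $(e,x)$ is $t$-correlated.

\begin{lemma}\label{lem:smooth}
For even $k$ there is a Lipschitz function $u$, supported in
$[-\frac14,\frac14]$ and depending only on $N$ and $k$, such that
$\int|u'|\le14k\sqrt N$ and, for every profile $\varphi$ and $|t|\le\frac12$,
\[
\Big|\varphi(t)-\int\varphi(y)\,u(y-t)\,dy\Big|\le\sqrt{2k}\,R_{N,k}(\psi)~.
\]
\end{lemma}
\begin{proof}
Let $h=\frac1{2k\sqrt N}$ and $|2s|\le h$. Take the points of
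Lemma~\ref{lem:coupling}, and draw $\sigma$ uniformly and independently of
them. For each $i$, the signs $\sigma^1_{i_1},\ldots,\sigma^k_{i_k}$ are
independent and uniform. Hence, with $K=k/2$,
\[
\E\Big\langle w_{e_\sigma},\frac1{N^k}\sum_i
\sigma^1_{i_1}\cdots\sigma^k_{i_k}\psi(x_i)\Big\rangle
=2^{-k}\sum_{j=-K}^K(-1)^{K-j}\binom{k}{K+j}\varphi(t+2js)~.
\]
The array $(x_i)$ is independent of $\sigma$, so the left hand side is at most
$R_{N,k}(\psi)$ in absolute value. Put $a_j=\binom k{K+j}/\binom kK$. Since
$2^{-k}\binom kK\ge1/\sqrt{2k}$,
\[
\Big|\varphi(t)-\sum_{j=1}^K(-1)^{j+1}a_j
\big(\varphi(t+2js)+\varphi(t-2js)\big)\Big|\le\sqrt{2k}\,R_{N,k}(\psi)~.
\]
Now let $2s$ be random, with density $(h-|y|)_+/h^2$. Averaging gives the
required inequality for
\[
u(y)=2\sum_{j=1}^K(-1)^{j+1}a_j\frac{(jh-|y|)_+}{(jh)^2}~.
\]
This function vanishes for $|y|\ge Kh$, and $Kh\le\frac14$. For
$(j-1)h<|y|<jh$,
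\[
|u'(y)|=2\Big|\sum_{j'=j}^K(-1)^{j'}\frac{a_{j'}}{(j'h)^2}\Big|\le\frac2{(jh)^2}~,
\]
because the terms alternate in sign and decrease in size. Thus
$\int|u'|\le\frac4h\cdot\frac{\pi^2}6\le14k\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:pair}
Under the assumptions of Lemma~\ref{lem:main}, there are $e\in Q$ and
distributions $P_+,P_-$ on $Q$ such that
\[
\|\E_{P_+}\psi-\E_{P_-}\psi\|\le3\gamma
\qquad\text{and}\qquad
P_\pm\big(\pm\inner{e,x}\le\gamma\big)\le29\gamma k\sqrt N~.
\]
\end{lemma}
\begin{proof}
Let $\omega(y)=u(y-2\gamma)-u(y+2\gamma)$. It is supported in
$[-\frac34,\frac34]$, its integral is $0$, and
$\int|\omega|\le4\gamma\int|u'|$. So its positive and negative parts
$\omega_+,\omega_-$ have the same integral $\lambda\le28\gamma k\sqrt N$. Define
probability measures on $[-1,1]$ by
\[
\mu_+=\frac{\delta_{2\gamma}+\omega_-(y)\,dy}{1+\lambda},\qquad
\mu_-=\frac{\delta_{-2\gamma}+\omega_+(y)\,dy}{1+\lambda}~,
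\]
and let $P^e_\pm=\int P_{e,t}\,d\mu_\pm(t)$. For each $e$ let $w_e$ be a norming
functional of the vector $\E_{P^e_+}\psi-\E_{P^e_-}\psi$, and let $\varphi$ be
the resulting profile. By Lemma~\ref{lem:smooth} at $t=\pm2\gamma$,
\[
\E_e\|\E_{P^e_+}\psi-\E_{P^e_-}\psi\|
=\frac{\varphi(2\gamma)-\varphi(-2\gamma)-\int\varphi\,\omega}{1+\lambda}
\le2\sqrt{2k}\,R_{N,k}(\psi)\le3\gamma~.
\]
Fix an $e$ for which the norm is at most $3\gamma$, and set $P_\pm=P^e_\pm$.
Under $P_{e,\pm2\gamma}$, the variable $\pm\inner{e,x}$ is an average of $d$
independent signs of mean $2\gamma$. By Hoeffding's inequality, it is at most
$\gamma$ with probability at most $\exp(-d\gamma^2/2)\le\gamma$. Hence
$P_\pm(\pm\inner{e,x}\le\gamma)\le\gamma+\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We first choose constants that depend only on $l$. Let $-2s_+<0$ be the right
derivative of $l$ at $0$. The convex function $l(z)+s_+z$ has a negative right
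derivative at $0$ and tends to infinity as $z\to\infty$. So it has a minimizer
$a>0$, and on $(-\infty,0]$ it exceeds its minimum by at least some $\rho>0$.
Let $-s_-<0$ be a subgradient of $l$ at $-a$. Then for all $z$,
\begin{equation}\label{eq:tangent}
l(z)\ge l(a)-s_+(z-a)+\rho\cdot1[z\le0],\qquad l(-z)\ge l(-a)+s_-(z-a)~.
\end{equation}
Define $\theta\in(0,1)$ by $\theta s_+=(1-\theta)s_-$. Let
$\beta=(2+6s_+)\gamma/\rho$, and take $\gamma_l$ so small that $\beta\le\theta$.

With $e,P_+,P_-$ from Lemma~\ref{lem:pair}, define
\[
\D=(\theta-\beta)\,(P_+\times\delta_{1})+\beta\,(P_-\times\delta_{1})
+(1-\theta)\,(P_-\times\delta_{-1})~.
\]
The halfspace $\Lambda_{e,0}$ shows that
$\Err_\gamma(\D)\le29\gamma k\sqrt N+\beta$, as required.

Let $g=f+b$ be an approximate solution. By Lemma~\ref{lem:pair},
$\E_{P_+}g-\E_{P_-}g\le3\gamma$. The constant function $a$ is feasible. So by
\eqref{eq:tangent} and the choice of $\theta$,
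\begin{align*}
\gamma\ \ge\ \Err_{\D,l}(g)-\Err_{\D,l}(a)
&\ge-s_+(\theta-\beta)\left(\E_{P_+}g-\E_{P_-}g\right)+\beta\rho\,P_-(g\le0)\\
&\ge-3s_+\gamma+(2+6s_+)\gamma\,P_-(g\le0)~.
\end{align*}
Hence $P_-(g\le0)\le\frac12$, and $\Err_{\D,0-1}(g)\ge\frac{1-\theta}2$.
\end{proof}

\subsection{Learnability implies cotype}
Here we prove Theorem~\ref{thm:renorm}. Note that $m\ge1$, since $\pm1\in G$.
The tent map $\tau(t)=1-2|t|$ is a $2$-Lipschitz map of $[-1,1]$ to itself. Let
$G_0$ be the convex hull of $G$, and let $G_{j+1}$ be the convex hull of
\[
G_j\ \cup\ (\tau\circ G_j)\ \cup\ (-\tau\circ G_j)~.
\]
All hulls are closed in the topology of pointwise convergence. The $G_j$ form
an increasing sequence of compact, convex and symmetric classes of
$[-1,1]$-valued functions, and all of them contain $1$.

\begin{lemma}\label{lem:levels}
$\Rad_n(G_j)\le\min\big(1,\ 3\cdot2^j\sqrt{m/n}\big)$.
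\end{lemma}
\begin{proof}
Fix $x_1,\ldots,x_n$, and let $Z_1,Z_2,Z_3$ be the suprema of
$\frac1n\sum\sigma_ig(x_i)$ over the three classes that generate $G_{j+1}$. By
contraction, each has expectation at most $2\Rad_n(G_j)$. Changing one sign
changes each by at most $2/n$, so by the Efron--Stein inequality each has
variance at most $1/n$. Therefore
$\E\max(Z_1,Z_2,Z_3)\le2\Rad_n(G_j)+\sqrt{3/n}$. It follows that
$\Rad_n(G_j)+2/\sqrt n$ at most doubles with each step. For $j=0$ it is at most
$3\sqrt{m/n}$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $g,g'\in G_j$.
\begin{enumerate}
\item If $\phi\in C^2[-1,1]$ and $|\phi|,|\phi'|,|\phi''|\le c$, then
$\phi\circ g\in7c\,G_{j+1}$.
\item $gg'\in28\,G_{j+1}$.
\item If $a\ge1$ is an integer and $0\le\nu\le2^a$, then
$\sin(\nu g)\in70\,G_{j+a+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|s|\le1$ we have $h=(g-s)/2\in G_j$, so
$(g-s)_+=h+\frac12-\frac12\tau\circ h\in2G_{j+1}$. Part 1 now follows from
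Taylor's formula
\[
\phi\circ g=\phi(-1)+\phi'(-1)(g+1)+\int_{-1}^1\phi''(s)\,(g-s)_+\,ds~,
\]
whose three terms lie in $cG_{j+1}$, $2cG_{j+1}$ and $4cG_{j+1}$. For part 2,
apply part 1 with $c=2$ to
$gg'=\big(\frac{g+g'}2\big)^2-\big(\frac{g-g'}2\big)^2$.

For part 3, let $h=\frac{\nu g-\pi/2}{2^a\pi}$. It lies in $G_j$ since
$\frac1\pi+\frac14\le1$. By induction on $a$, the $a$-fold iterate $\tau^a$
satisfies $\cos(\pi\tau^a(t))=-\cos(2^a\pi t)$. Hence
\[
\sin(\nu g)=\cos(2^a\pi h)=-\cos(\pi\,\tau^a\circ h)~.
\]
Since $\tau^a\circ h\in G_{j+a}$, part 1 applies with $c=\pi^2<10$.
\end{proof}

\begin{lemma}\label{lem:riesz}
There is an absolute constant $K_0$ with the following property. Let
$g_1,\ldots,g_n\in G_j$ and $a=\lceil\log_2(7\sqrt n)\rceil$. Then there are
functions $F_\sigma\in K_0\,G_{j+a+3}$, for $\sigma\in\{\pm1\}^n$, such that
$\E\sigma_iF_\sigma=g_i/\sqrt n$ for every $i$.
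\end{lemma}
\begin{proof}
Let
\[
F_\sigma=\operatorname{Im}\prod_{i=1}^n
\Big(1+\sqrt{-1}\,\frac{\sigma_ig_i}{\sqrt n}\Big)~.
\]
Expanding the product gives $\E\sigma_iF_\sigma=g_i/\sqrt n$. In polar form,
$F_\sigma=\exp(U)\sin(\sqrt n\,V)$, where
\[
U=\frac1n\sum_{i=1}^n\frac n2\ln\Big(1+\frac{g_i^2}n\Big),\qquad
V=\frac1n\sum_{i=1}^n\sigma_i\sqrt n\arctan\frac{g_i}{\sqrt n}~.
\]
On $[-1,1]$, the functions $\frac n2\ln(1+t^2/n)$ and
$\sqrt n\arctan(t/\sqrt n)$ are bounded by $1$ together with their first two
derivatives. By part 1 of Lemma~\ref{lem:closure} and convexity, $U/7$ and
$V/7$ lie in $G_{j+1}$. Part 1 with $\phi(t)=\exp(7t)$ puts $\exp(U)$ in an
absolute constant times $G_{j+2}$. Part 3 with $\nu=7\sqrt n$ gives
$\sin(\sqrt n\,V)\in70\,G_{j+a+2}$. Part 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renorm}]
For a finitely supported signed measure $y$ on $S$, write
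$\inner{g,y}=\int g\,dy$ and define
\[
\|y\|_j=\max_{g\in G_j}\inner{g,y},\qquad
\|y\|=\sum_{j=0}^\infty2^{-2j/r}\|y\|_j~.
\]
The series converges, since $\|y\|_j$ is at most the total variation of $y$.
Let $X$ be the completion of the quotient by $\{y:\|y\|=0\}$, and let
$\psi(x)=\delta_x$. Each $g\in G$ satisfies $|\inner{g,y}|\le\|y\|_0\le\|y\|$,
so $G\subseteq W_\psi$. If the functions in $G$ are $c$-Lipschitz, those in
$G_j$ are $2^jc$-Lipschitz and bounded by $1$. Then $\psi$ is continuous, by
dominated convergence.

To bound the rate, put $T=\frac13\sqrt{n/m}$. By Lemma~\ref{lem:levels}, and
since $0<2/r<1$,
\[
\E\Big\|\frac1n\sum_i\sigma_i\psi(x_i)\Big\|
\le\sum_{2^j\le T}\frac{2^{j(1-2/r)}}T+\sum_{2^j>T}2^{-2j/r}
=O_r\big(T^{-2/r}\big)=O_r\big((m/n)^{1/r}\big)~.
\]

By density, it suffices to check the cotype on finitely supported
$y_1,\ldots,y_n$. Fix $j$, choose $g_i\in G_j$ with
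$\inner{g_i,y_i}=\|y_i\|_j$, and apply Lemma~\ref{lem:riesz}. Then
\[
K_0\,\E\Big\|\sum_i\sigma_iy_i\Big\|_{j+a+3}
\ge\E\Big\langle F_\sigma,\sum_i\sigma_iy_i\Big\rangle
=\frac1{\sqrt n}\sum_i\|y_i\|_j~.
\]
Multiply by $2^{-2(j+a+3)/r}$ and sum over $j$. Since $2^{a+3}\le112\sqrt n$,
\[
\E\Big\|\sum_i\sigma_iy_i\Big\|\ge\frac{n^{-1/r-1/2}}{112K_0}\sum_i\|y_i\|
=\frac{n^{1/q}}{112K_0}\cdot\frac1n\sum_i\|y_i\|~.\qedhere
\]
\end{proof}

\subsection{Proofs of the main Theorems}
\subsubsection{Theorems \ref{thm:lower} and \ref{thm:upper}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=2\big\lceil\frac1\kappa\log_2\frac{6A\sqrt m}{\kappa\gamma}\big\rceil$.
We have $k2^{-\kappa k/2}\le2/\kappa$. So by Lemma~\ref{lem:cotype},
\[
\sqrt k\,R_{2,k}(\psi)\le3A\sqrt m\cdot k2^{-\kappa k}
\le\frac{6A\sqrt m}\kappa\,2^{-\kappa k/2}\le\gamma~.
\]
Apply Lemma~\ref{lem:main} with $N=2$.
\end{proof}

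\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\gamma$ and $d$. If $r=2$ then $q=\infty$, and we take the space
$\ell_\infty(G_\gamma)$ with $\psi(x)=(g(x))_{g\in G_\gamma}$. If $r>2$, apply
Theorem~\ref{thm:renorm} to $G_\gamma$ with $m=9/\gamma^2$. The resulting space
has cotype $(\frac12-\frac1r)^{-1}\le q$, hence cotype $q$, with an absolute
constant. In both cases $W_\psi\supseteq G_\gamma$ is $1$-good, so
Lemma~\ref{lem:good} applies. Finally, let $X$ be the $\ell_1$-sum of these
spaces over all $\gamma$ and $d$. The inequality that defines cotype is
preserved by $\ell_1$-sums.
\end{proof}

\subsubsection{Theorems \ref{thm:type} and \ref{thm:Lp}}
\begin{proof}[Proof of Theorem~\ref{thm:type}]
There is an even $k=O(\ln C)$ with $\sqrt k\,C(3/4)^{k/2}\le1/C\le\gamma$. Apply
Lemmas~\ref{lem:type} and~\ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
Let $n=\lfloor\min(2/\gamma,\ \frac12\sqrt{p-1}\ln C)\rfloor\ge2$. By
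Lemma~\ref{lem:good} it suffices to make $W_\psi$ $\frac{3\pi}{n\gamma}$-good.
Define $a>0$ by $a^2=n/\sqrt{p-1}$. Our probability space carries a standard
Gaussian vector $\xi\in\reals^d$ and an independent uniform
$\zeta\in[0,2\pi]$. Put
\[
\psi(x)=C\exp\Big(\frac{a^2(\|x\|^2-1)}2\Big)\cos(a\inner{\xi,x}+\zeta)~.
\]
This is a continuous map into $L_p$, and $|\psi(x)|\le C$. For $v\in\reals^d$
with $\|v\|\le n$ and for $s\in\reals$, let
\[
w_{v,s}=2\exp\Big(\frac{\inner{\xi,v}}a-\frac{\|v\|^2}{2a^2}\Big)\sin(s-\zeta)~.
\]
Then
$\|w_{v,s}\|_{p'}\le2\exp\big(\frac{\|v\|^2}{2a^2(p-1)}\big)\le2\exp(a^2/2)$.
The exponential factor shifts the mean of $\xi$ to $v/a$. Averaging over
$\zeta$ and then over $\xi$ gives
\[
\E\,w_{v,s}\psi(x)=C\exp(-a^2/2)\sin(\inner{v,x}+s)~.
\]
Since $\frac12C\exp(-a^2)\ge\frac12\sqrt C\ge6/\gamma$, the class $W_\psi$
contains all the functions $\frac6\gamma\sin(\inner{v,x}+s)$ with $\|v\|\le n$.

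Next, integrate the Fej\'er kernel:
\[
F(t)=\int_0^t\frac{\sin^2(ny)}{n\sin^2y}\cos y\,dy
=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\frac{\sin((2j+1)t)}{2j+1}~.
\]
On $[-\frac\pi2,\frac\pi2]$ the function $F$ is odd, nondecreasing and bounded
by $\frac\pi2$. For $0\le y\le1/n$ the integrand is at least
$n\sin^2(1)\cos(1)\ge n/3$, so $F(\gamma/2)\ge n\gamma/6$. Given $w\in B^d$ and
$|b|\le2$, let $g=\frac6{n\gamma}F(\Lambda_{w,b}/2)$. The absolute values of the
coefficients of $F$ sum to at most $n$, so $g\in W_\psi$. Since
$|\Lambda_{w,b}/2|\le\frac32<\frac\pi2$, we have $|g|\le\frac{3\pi}{n\gamma}$,
and $\sign(\Lambda_{w,b})\,g\ge1$ wherever $|\Lambda_{w,b}|>\gamma$.
\end{proof}

\subsubsection{Corollaries \ref{cor:dichotomy} and \ref{cor:lasso}}
\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Suppose that $X$ contains $Y$ via $J$, and let $\psi:B^d\to Y$. By the
Hahn--Banach theorem $W_{J\psi}\supseteq W_\psi$, and the Rademacher complexity
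at most doubles. So for upper bounds it suffices to work in $Y$.

For part 1, choose finitely many pairs $(w_j,b_j)\in B^d\times[-2,2]$ such that
every $\Lambda_{w,b}$ with $w\in B^d$ and $|b|\le2$ is uniformly within
$\gamma/2$ of some $\Lambda_{w_j,b_j}$. The map
$\psi(x)=(\clip(2\Lambda_{w_j,b_j}(x)/\gamma))_j$ takes values in some
$\ell_\infty^n$. It has rate $2$ with complexity $36/\gamma^2$, and $W_\psi$ is
$1$-good.

In part 2, $X$ has finite cotype $q$ by Theorem~\ref{thm:classical}. The lower
bound is Theorem~\ref{thm:lower} with $\kappa=1/q$. For the upper bound, take
$\psi$ from the proof of Theorem~\ref{thm:Lp} with $p=2$ and $C=(12/\gamma)^2$.
Then $W_\psi$ is $L$-good with $L=O\big(\frac{1/\gamma}{\log(1/\gamma)}\big)$.
The set $\psi(B^d)$ is compact, so some finite rank orthogonal projection $\Pi$
moves each of its points by at most $\frac12$. The map $2\Pi\psi$ takes values
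in some $\ell_2^n$, has rate $2$ with complexity $4C^2$, and its class is
$(2L+1)$-good. By Dvoretzky's theorem, $X$ contains $\ell_2^n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
The class is $W_\psi$ for $\psi=C(h_1,\ldots,h_M):B^d\to\ell_\infty^M$. Let
$p=2+\frac{\ln M}{\ln C}$ and $N=N(\ell_p^M)\le4p$. Passing to the $\ell_p$ norm
can only increase $R_{N,k}$, and $\|\psi(x)\|_p\le CM^{1/p}\le C^2$. By
Lemma~\ref{lem:type}, the assumption of Lemma~\ref{lem:main} holds for some even
$k=O(\ln C)$. Finally, $k\sqrt N=O\big(\sqrt{\ln C\cdot\ln(CM)}\big)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Ashlagi et al.(2026)]{ALMW}
Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine. Margin in abstract spaces.
arXiv:2603.07221, 2026.

\bibitem[Bach(2017)]{Bach}
F.~Bach. Breaking the curse of dimensionality with convex neural networks.
\emph{JMLR}, 18, 2017.

\bibitem[Ben-David et al.(2012)]{BLSS}
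S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan. Minimizing the
misclassification error rate using a surrogate convex loss. In \emph{ICML}, 2012.

\bibitem[Birnbaum and Shalev-Shwartz(2012)]{BS}
A.~Birnbaum and S.~Shalev-Shwartz. Learning halfspaces with the zero-one loss:
time-accuracy tradeoffs. In \emph{NIPS}, 2012.

\bibitem[Celentano et al.(2021)]{CMM}
M.~Celentano, T.~Misiakiewicz, and A.~Montanari. Minimum complexity
interpolation in random features models. arXiv:2103.15996, 2021.

\bibitem[Daniely et al.(2014)]{DLS}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. The complexity of learning
halfspaces using generalized linear methods. In \emph{COLT}, 2014.
arXiv:1211.0616.

\bibitem[Davis et al.(1974)]{DFJP}
W.~J.~Davis, T.~Figiel, W.~B.~Johnson, and A.~Pe{\l}czy\'nski. Factoring weakly
compact operators. \emph{J. Funct. Anal.}, 17, 1974.

\bibitem[de Laat et al.(2016)]{LMS}
T.~de Laat, M.~Mimura, and M.~de la Salle. On strong property (T) and fixed
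point properties for Lie groups. \emph{Ann. Inst. Fourier}, 66, 2016.

\bibitem[Diakonikolas et al.(2019)]{DKM}
I.~Diakonikolas, D.~M.~Kane, and P.~Manurangsi. Nearly tight bounds for robust
proper learning of halfspaces with a margin. In \emph{NeurIPS}, 2019.

\bibitem[Foucart et al.(2009)]{FKS}
S.~Foucart, Y.~Kryakin, and A.~Shadrin. On the exact constant in the
Jackson--Stechkin inequality for the uniform metric. \emph{Constr. Approx.},
29, 2009.

\bibitem[Gurvits(2001)]{Gurvits}
L.~Gurvits. A note on a scale-sensitive dimension of linear bounded functionals
in Banach spaces. \emph{Theoret. Comput. Sci.}, 261, 2001.

\bibitem[Kamath et al.(2020)]{KMS}
P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough:
probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem[Long and Servedio(2011)]{LS}
P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious
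noise. In \emph{NIPS}, 2011.

\bibitem[Maurey and Pisier(1976)]{MP}
B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles
ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach.
\emph{Studia Math.}, 58, 1976.

\bibitem[Mendelson and Schechtman(2004)]{MeS}
S.~Mendelson and G.~Schechtman. The shattering dimension of sets of linear
functionals. \emph{Ann. Probab.}, 32, 2004.

\bibitem[Milman and Schechtman(1986)]{MiS}
V.~Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional
Normed Spaces}. Springer, 1986.

\bibitem[Pisier(1982)]{Pisier}
G.~Pisier. Holomorphic semi-groups and the geometry of Banach spaces.
\emph{Ann. of Math.}, 115, 1982.

\bibitem[Rahimi and Recht(2007)]{RR}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In
\emph{NIPS}, 2007.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}.
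Cambridge University Press, 2014.

\bibitem[Yehudai and Shamir(2019)]{YS}
G.~Yehudai and O.~Shamir. On the power and limitations of random features for
understanding neural networks. In \emph{NeurIPS}, 2019.

\bibitem[Zhang et al.(2009)]{ZXZ}
H.~Zhang, Y.~Xu, and J.~Zhang. Reproducing kernel Banach spaces for machine
learning. \emph{JMLR}, 10, 2009.
\end{thebibliography}

\end{document}
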